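# On the Convergence of the Proteus EVD Trackers Without a Recurrence Assumption

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The existing convergence theorems for the Proteus subspace trackers assume that the iterates return infinitely often to a compact part of a domain of attraction. We dispense with this assumption for i.i.d. data with a positive density, finite moments and distinct signal eigenvalues, under vanishing and slowly varying gains. From every admissible initial state, 1) Proteus-2 converges with probability one to the desired EVD components, whatever the noise spectrum; 2) Proteus-1 converges to a wrong solution with positive probability, even in white noise; and 3) Proteus-1 with a sorting step converges to the desired components with probability one, for white noise and for all spectra outside finitely many hyperplanes. In white noise and with gain $1/(k+1)$, the sorted tracker is within $O(k^{-1+\epsilon})$ of the exact EVD of the sample covariance matrix. The main step is to show that near-collisions of the eigenvalue estimates, at which the Proteus-1 update is singular, take up a vanishing fraction of the time.**

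*Index Terms*—**Almost sure convergence, eigenvalue collisions, EVD tracking, stochastic approximation, subspace tracking.**

## I. Introduction

Adaptive subspace methods need running estimates of the dominant part of the eigenvalue decomposition (EVD) of a covariance matrix. The Proteus algorithms of Champagne and Liu [7] obtain $r$ eigenvectors in dimension $N$ by carrying out a first-order perturbation with plane rotations. Proteus-1 divides by differences of eigenvalue estimates and costs $O(Nr^2)$ operations per sample. Proteus-2 divides by the estimates themselves and costs $O(Nr)$. Champagne [6, Ths. 5 and 6] studied their mean ODEs, taking the noise to be white for Proteus-1. He deduced convergence with probability one on the condition that the iterates enter a compact subset of a stated domain of attraction infinitely often. This recurrence condition concerns the unknown trajectory and is not proved in [6]. Moreover, the linearization behind the ODE fails for Proteus-1 when two eigenvalue estimates differ by an amount comparable to the gain, because the rotation angles are then not small.

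In this correspondence, we analyze the recursions themselves, with no assumption on their trajectories. The data are i.i.d. with a positive density, finite moments and distinct signal eigenvalues, and the gains are those of [6] with $\gamma_{k+1}/\gamma_k\to1$. For every admissible initial state, we prove the following.

1. Proteus-2 converges to the desired EVD with probability one for every noise spectrum (Theorem 9).
2. So does Proteus-1 if its $r+1$ eigenvalue estimates are sorted after each step. This needs a spectral condition that holds for white noise and for almost every colored noise (Theorem 10).
3. Without sorting, Proteus-1 fails with positive probability, and the domain of attraction in [6, Th. 5] is too large. For generic spectra, we find all of its possible limits (Theorem 11).
4. In white noise and with gain $1/(k+1)$, the sorted tracker agrees with the batch EVD up to $O(k^{-1+\epsilon})$ (Theorem 12).

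The closest earlier work is [6], from which we take one Lyapunov function. The analysis of a related tracker by DeGroat *et al.* [8] keeps the eigenvalue levels fixed and ordered, so that collisions do not arise. Cardot and Degras [5] review perturbation updates with the same denominators and compare them numerically with other methods. Global guarantees are known for Oja's algorithm, for example those of Allen-Zhu and Li [1] and of Pham *et al.* [12]. They rest on its representation as a product of independent random matrices, which the eigenvalue-dependent rotations of Proteus do not share. Our treatment of unstable equilibria adapts the method of Pemantle [11] and of Brandière and Duflo [3]; see Raimond and Tarrès [13] for corrections and extensions of the latter. The main new element is the analysis of collisions in Section III-B.

## II. Problem Formulation

### A. Overview of the Algorithms

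Let $1\le r<N$. The trackers store orthonormal vectors $u_1,\dots,u_r\in\mathbb C^N$ and eigenvalue estimates $\lambda=(\lambda_1,\dots,\lambda_{r+1})$, the last of which represents the noise. The phases of the $u_i$ are immaterial, so we take the state to be $\phi=(P,\lambda)$, where

$$P_i=u_iu_i^H\quad(i\le r),\qquad P_{r+1}=I-\sum_{i\le r}P_i .$$

The ranks are $m_i=1$ for $i\le r$ and $m_{r+1}=N-r$. The tuples $P$ form a compact manifold. A prime marks the value after one step with sample $x$ and gain $\gamma\in(0,1)$, and $\phi_k$ is obtained from $\phi_{k-1}$ with $x_k$ and $\gamma_k$. We write $X=xx^H$, use Euclidean and Frobenius norms, and put $\langle A,B\rangle=\operatorname{tr}(AB)$ for Hermitian matrices. The positive constants $c$ and $C$ may change from line to line. Arithmetic is exact.

Following [6], set $u_{r+1}=P_{r+1}x/\|P_{r+1}x\|$, choose the phases so that all $\xi_i=u_i^Hx$ are real, and let $U=[u_1,\dots,u_{r+1}]$. The update is

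$$U'=UV,\qquad \lambda_i'=(1-\gamma)\lambda_i+\gamma y_i,\qquad y_i=\operatorname{tr}(P_iX)/m_i, \tag{1}$$

after which the last column of $U'$ is discarded. The orthogonal matrix $V$ approximates $\exp(\gamma\Theta)$. Here $\Theta$ is skew-symmetric with entries $\theta_{ji}=c_{ij}\xi_i\xi_j$, and for $i<j$

$$c_{ij}=-c_{ji}=\begin{cases}1/(\lambda_i-\lambda_j)&\text{for Proteus-1}\\ 1/\lambda_i&\text{for Proteus-2.}\end{cases} \tag{2}$$

In Proteus-1, $V$ is the product, in any fixed order, of the $r(r+1)/2$ plane rotations with angles $\gamma\theta_{ij}$. Since $\xi_i\xi_ju_ju_i^H=P_jXP_i$, this is equivalent to $U'=QU$ with

$$Q=\prod_{i<j}\exp(\gamma K_{ij}),\qquad K_{ij}=c_{ij}(P_jXP_i-P_iXP_j). \tag{3}$$

For Proteus-2, we use only the following quantitative form of [6, eq. (3)], where $C$ is uniform over compact sets of positive $\lambda$:

$$\|V-I-\gamma\Theta\|\le C\gamma^2(1+\|x\|^4). \tag{4}$$

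It holds whenever $V$ is a product of exponentials of skew-symmetric matrices that partition the entries of $\gamma\Theta$. Partitioning according to $\min(i,j)$ gives a product that can be applied with $2r-1$ plane rotations.

The recursion in [6] contains no reordering. We call *Proteus-1S* the version of Proteus-1 in which the $r+1$ pairs $(\lambda_i',u_i')$ are sorted by decreasing eigenvalue before the last column is discarded. Sorting is a customary device in EVD updating and leaves the order of complexity unchanged. What matters here is that the noise estimate takes part in it.

We call $\lambda$ *regular* if its entries are positive (Proteus-2), distinct (Proteus-1), or strictly decreasing (Proteus-1S). An initial state is *admissible* if $\lambda$ is positive and regular. The initial orthonormal vectors are arbitrary.

### B. Algorithm Linearization

Uniformly for $\lambda$ in a compact set of regular vectors, (1)–(4) give

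$$u_i'=u_i+\gamma\sum_{j\ne i}c_{ij}P_jXu_i+O\big(\gamma^2(1+\|x\|^4)\big),\qquad i\le r, \tag{5}$$

$$\phi'=\phi+\gamma H(\phi,X)+O\big(\gamma^2(1+\|x\|^4)\big), \tag{6}$$

where

$$H_{P_i}=\sum_{j\ne i}c_{ij}(P_jXP_i+P_iXP_j),\qquad H_{\lambda_i}=y_i-\lambda_i .$$

These expansions also hold for Proteus-1S. Indeed, with $g=\min_{i\ne j}|\lambda_i-\lambda_j|$, a reordering requires

$$\gamma\|x\|^2>(1-\gamma)g. \tag{7}$$

On a compact regular set, this forces $\gamma(1+\|x\|^2)\ge c$, and (5) and (6) are then trivial.

The constants in (5) and (6) blow up as $g\to0$. For an expansion that holds everywhere, define

$$R=\sum_i\lambda_iP_i,\qquad \Pi A=\sum_{i\ne j}P_iAP_j+\sum_i\frac{\operatorname{tr}(P_iA)}{m_i}P_i .$$

The map $\Pi$, which depends on $P$, is an orthogonal projection on the Hermitian matrices. Its kernel consists of the traceless matrices supported on the range of $P_{r+1}$, and $\Pi R=R$. Describing the update through such a projection is in the spirit of dynamical low-rank approximation [10].

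*Lemma 1:* Let $\beta=\min(1,\gamma/g)$. For Proteus-1 and -1S,

$$R'=R+\gamma(\Pi X-R+\Xi),\qquad \|\Xi\|\le C(1+\|x\|^4)(\gamma+\beta), \tag{8}$$

where $C$ depends only on $N$.

*Proof:* The denominator in (2) cancels in the commutator

$$[K_{ij},R]=P_jXP_i+P_iXP_j=:S_{ij}.$$

Number the factors in (3) as $Q_l=e^{\gamma K_l}$, and let $Q_{<l}=Q_1\cdots Q_{l-1}$. Telescoping gives

$$QRQ^H-R=\gamma\sum_l\int_0^1Q_{<l}\,e^{t\gamma K_l}S_le^{-t\gamma K_l}Q_{<l}^H\,dt. \tag{9}$$

Every unitary matrix here is within $C\min(1,\gamma\|x\|^2/g)\le C(1+\|x\|^2)\beta$ of $I$, and $\|S_l\|\le C\|x\|^2$. Before sorting,

$$R'=(1-\gamma)QRQ^H+\gamma Q\Big(\sum_iy_iP_i\Big)Q^H,$$

and (8) follows. Sorting adds $(\min_i\lambda_i'-\lambda_{r+1}')(I-UU^H)$ to $R'$. This term has norm at most $C\gamma\|x\|^2$. It vanishes unless (7) holds, and (7) implies $1\le\gamma+(1+\|x\|^2)\beta$. □

## III. Asymptotic Convergence Analysis

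The following assumptions are in force throughout.

**A1.** The $x_k$ are i.i.d. and zero-mean, with finite moments of all orders and an almost everywhere positive density on $\mathbb C^N$.

**A2.** The eigenvalues of $R^o=\mathrm E[x_kx_k^H]$ satisfy $\lambda_1^o>\dots>\lambda_r^o>\lambda_{r+1}^o\ge\dots\ge\lambda_N^o>0$.

**A3.** The gains $\gamma_k\in(0,1)$ are deterministic, $\sum\gamma_k=\infty$, $\sum\gamma_k^\alpha<\infty$ for some $\alpha>1$, and $\gamma_{k+1}/\gamma_k\to1$.

Assumption A1 makes the temporally white model of [6] more specific. It covers any i.i.d. zero-mean signal with finite moments in independent nondegenerate Gaussian noise. Under A1, the variable $x^HMx$ has no atoms for any nonzero Hermitian $M$. Hence, from an admissible initial state, all three recursions are almost surely (a.s.) well defined. With $u_i^o$ the unit eigenvectors of $R^o$, the desired state $\phi^o$ is

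$$P_i=u_i^ou_i^{oH},\quad\lambda_i=\lambda_i^o\quad(i\le r),\qquad \lambda_{r+1}=\sigma^2:=\frac1{N-r}\sum_{i>r}\lambda_i^o .$$

Let $\mathrm E_k$ and $\Pr_k$ denote conditioning on $x_1,\dots,x_k$, and let $\tau_k=\sum_{j\le k}\gamma_j$. A sequence $\epsilon_k$ is *negligible* if

$$\max_{l\ge k:\ \tau_l\le\tau_k+1}\Big\|\sum_{j=k+1}^l\gamma_j\epsilon_j\Big\|\to0\qquad(k\to\infty).$$

We use three standard facts.

i) Martingale differences with bounded $q$th moments are a.s. negligible if $q\ge2$ and $\sum\gamma_k^{1+q/2}<\infty$ [2, Prop. 4.2]. By A3, every large $q$ is allowed. When the moment bounds hold only for $\phi_{k-1}$ in a compact set, we multiply by the indicator of that set and let it range over a countable exhaustion.

ii) By the Borel–Cantelli lemma, $\gamma_k\|x_k\|^q\to0$ a.s. for every $q>0$.

iii) If $\epsilon_k$ is negligible and $w_k=(1-\gamma_k)w_{k-1}+\gamma_k\epsilon_k$, then $w_k\to0$. This follows by summation by parts over successive unit intervals of $\tau$.

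The eigenvalue estimates stay positive and satisfy $\max_i\lambda_i'\le(1-\gamma)\max_i\lambda_i+\gamma\|x\|^2$. By i) and iii), they are a.s. bounded.

### A. The ODE and Its Lyapunov Functions

The mean ODE is $\dot\phi=h(\phi)=H(\phi,R^o)$, which is smooth where $\lambda$ is regular. Put

$$\bar y_i=\operatorname{tr}(P_iR^o)/m_i,\qquad G=\sum_{i\ne j}\|P_iR^oP_j\|^2 .$$

The *equilibrium set* $\mathcal E$ consists of the states with $G=0$ and $\lambda=\bar y$, or equivalently with $\Pi R^o=R$. Ties in $\lambda$ are allowed, and for Proteus-1S we require $\lambda$ to be nonincreasing. At an equilibrium, the $u_i$ are eigenvectors of $R^o$ with eigenvalues $\lambda_i$, and $\lambda_{r+1}$ is the mean of the other eigenvalues. Thus $\mathcal E$ is a finite union of compact sets $\mathcal E_\mu=\{\phi\in\mathcal E:\lambda=\mu\}$.

For Proteus-1 and -1S, the ODE reads $\dot R=\Pi R^o-R$. The Lyapunov function of [6] therefore satisfies

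$$V_1=\tfrac12\|R-R^o\|^2,\qquad \dot V_1=-\|\Pi R^o-R\|^2. \tag{10}$$

We also use the weighted trace of Brockett [4]. On a connected component of the regular region, choose weights with $(w_i-w_j)c_{ij}>0$ for $i\ne j$. For Proteus-2 take $w_i=-i$, and otherwise order the $w_i$ like the $\lambda_i$. Then

$$W=\sum_iw_i\operatorname{tr}(P_iR^o),\qquad \dot W=2\sum_{i<j}(w_i-w_j)c_{ij}\|P_iR^oP_j\|^2\ge cG \tag{11}$$

on compact subsets of the component.

The next lemma is a version of the usual Lyapunov argument (cf. [2]) that does not need a continuous vector field.

*Lemma 2:* Let $z_k$ be a bounded sequence in a Euclidean space, $L$ a continuous function, and $\mathcal K$ a compact set with $L(\mathcal K)$ finite. Suppose that, for large $k$,

$$\|z_k-z_{k-1}\|\le\gamma_k(C+\epsilon_k),\qquad L(z_k)-L(z_{k-1})\le\gamma_k(-D_k+\tilde\epsilon_k),$$

with $\epsilon_k,\tilde\epsilon_k$ negligible and $D_k\ge0$. Suppose also that, for each $\delta>0$, $D_k$ is bounded away from zero on the indices with $\operatorname{dist}(z_{k-1},\mathcal K)\ge\delta$. Then $\operatorname{dist}(z_k,\mathcal K)\to0$.

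*Proof:* Interpolate $z_k$ linearly at the times $\tau_k$. By the first inequality, any sequence of shifts of this path by times tending to infinity has a subsequence that converges locally uniformly to a Lipschitz path $z(t)$. By the second, $L(z(t))$ is nonincreasing, and it is strictly decreasing near any $t$ with $z(t)\notin\mathcal K$.

If $L(z_k)$ did not converge, we could choose $v'<v$ strictly between its lower and upper limits, with $v\notin L(\mathcal K)$. Center the shifts at times when the level $v$ is first reached after a visit below $v'$. The durations of these crossings are bounded away from zero. A limit path therefore has $L(z(t))\le v=L(z(0))$ for small $t<0$, while $z(0)\notin\mathcal K$, which is impossible. So $L(z_k)$ converges. Every limit path then has constant $L$ and must lie in $\mathcal K$. □

### B. Eigenvalue Collisions and Invariant Measures

This subsection concerns Proteus-1 and -1S. To combine Lemmas 1 and 2, we must show that $\beta_k=\min(1,\gamma_{k+1}/g_k)$ is negligible. We measure the gaps in units of the gain:

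$$z_k=\big(P_k,(d_{ij,k})\big),\qquad d_{ij,k}=(\lambda_{i,k}-\lambda_{j,k})/\gamma_{k+1}.$$

Let $\mathcal Z$ be the compact space obtained by closing the set of points $(P,(d_i-d_j))$, with each difference regarded as an element of $[-\infty,\infty]$. Here $d\in\mathbb R^{r+1}$, and $d$ is nonincreasing for Proteus-1S. Let $\mathcal Z_0$ be the open subset where $d_{ij}\ne0$ for all $i\ne j$. The function $\beta(z)=\min(1,1/\min_{i\ne j}|d_{ij}|)$ is continuous on $\mathcal Z$, and $\beta_k=\beta(z_k)$.

For $z\in\mathcal Z_0$ and $a,b>0$, define $T_{a,b}(z,x)$ by

$$Q=\prod_{i<j}\exp\frac{P_jXP_i-P_iXP_j}{d_{ij}},\qquad P_i'=QP_iQ^H,\qquad d_{ij}'=a\,d_{ij}+b(y_i-y_j),$$

with $1/(\pm\infty)=0$, followed by sorting in the case of Proteus-1S. Then $z_k=T_{a,b}(z_{k-1},x_k)$ for $b=\gamma_k/\gamma_{k+1}$ and $a=(1-\gamma_k)b$. Both parameters tend to $1$. An *invariant measure* will mean an invariant probability on $\mathcal Z_0$ for the Markov chain driven by $T=T_{1,1}$.

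The first step is Krylov–Bogolyubov averaging.

*Lemma 3:* For each $n$, run $n$ steps from an arbitrary point of $\mathcal Z_0$, using maps $T_{a,b}$ whose parameters tend to $(1,1)$ uniformly as $n\to\infty$. Let $\nu_n$ be the average of the laws of the states at times $0,\dots,n-1$. Then every weak limit point of $\nu_n$ is an invariant measure.

*Proof:* We have

$$\sup_{P,\ i\ne j,\ t\in\mathbb R}\Pr(|y_i-y_j-t|\le\delta)\to0\qquad(\delta\to0).$$

Otherwise, compactness and tightness would yield an atom of the nonzero Hermitian form $y_i-y_j$ for some $P$. Hence $\limsup_n\nu_n(\min|d_{ij}|<\delta)\to0$ as $\delta\to0$, and every limit point $\nu$ is carried by $\mathcal Z_0$.

Fix $z\in\mathcal Z_0$. For almost every $x$, we have $P_{r+1}x\ne0$ and no tie after the step, so $(a,b,\tilde z)\mapsto T_{a,b}(\tilde z,x)$ is continuous at $(1,1,z)$. For continuous $\psi$ on $\mathcal Z$, it follows that $\mathrm E\psi(T(z,x))$ is continuous on $\mathcal Z_0$. It also follows that $\mathrm E\psi(T_{a,b}(z,x))$ converges to it uniformly on compact subsets of $\mathcal Z_0$. The average expected increment of $\psi$ over the $n$ steps is $O(1/n)$. Passing to the limit gives $\int[\mathrm E\psi(T(z,x))-\psi(z)]\,d\nu=0$. □

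*Lemma 4:* Under every invariant measure, $|d_{ij}|=\infty$ a.s. for all $i\ne j$. That is, $\beta=0$ a.s.

*Proof:* Write $i\sim j$ if $d_{ij}$ is finite, and call the equivalence classes *clusters*. For a cluster $A$, let $P_A=\sum_{i\in A}P_i$. The map $T$ rotates and sorts only within clusters, so it preserves the clusters and the $P_A$. An invariant measure conditioned on these quantities is therefore invariant, for almost all of their values.

We show by downward induction on $q=r,\dots,1$ that no invariant measure charges the states with exactly $q$ clusters. Suppose this is known for the larger values up to $r$. Suppose also, for a contradiction, that $\nu$ is invariant and carried by states with $q$ given clusters and given projectors $P_A$. All initial states below have these clusters and projectors.

We shall twice use the following fact. If two finite random variables have the same law and an integrable difference, then the difference has mean zero. (Truncate both at $\pm M$ and let $M\to\infty$.)

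Define an orthogonal projection $\Gamma$ and two matrices by

$$\Gamma M=\sum_A\Big(P_AMP_A-\frac{\operatorname{tr}(P_AM)}{\operatorname{tr}P_A}P_A\Big),\qquad B=\Gamma R^o,\qquad Y=\Gamma\sum_id_iP_i,$$

where the $d_i$ are any real numbers with $d_i-d_j=d_{ij}$ for $i\sim j$. The matrix $B$ is constant along the chain. The matrix $Y$ does not depend on the choice of the $d_i$, is a linear combination of the $P_i$, and has norm comparable to $\max_{i\sim j}|d_{ij}|$.

The kernel of $\Pi$ lies in the range of $\Gamma$, so $\Gamma\Pi=\Pi\Gamma$. Also, $\Gamma S_{ij}=0$ when $i\not\sim j$. Repeating (9) and the sorting estimate with $\sum d_iP_i$ in place of $R/\gamma$, we obtain

$$\|Y'-Y\|\le C\|x\|^2,\qquad \mathrm E[Y'-Y]=\Pi B+O(\beta). \tag{12}$$

*Step 1: For all but finitely many $\epsilon\in(0,1)$, the function $f_\epsilon=\langle Y,B\rangle-\epsilon\|Y\|$ is $\nu$-a.s. bounded above by a constant.*

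For $Y\ne0$, let $\hat Y=Y/\|Y\|$ and $\rho=\langle\hat Y,B\rangle=\langle\hat Y,\Pi B\rangle$. From (12) and the inequality $\|Y+\Delta\|\le\|Y\|+\langle\hat Y,\Delta\rangle+\|\Delta\|^2/(2\|Y\|)$,

$$\mathrm E[f_\epsilon'-f_\epsilon]\ge\|\Pi B\|^2-\epsilon\rho-C\beta-C/\|Y\|. \tag{13}$$

Consider the compact set of pairs $(P,\hat Y)$ for which $\hat Y$ is a unit-norm combination of the $P_i$ and $\rho\ge\epsilon$. On this set $\|\Pi B\|\ge\rho\ge\epsilon$. So $\|\Pi B\|^2-\epsilon\rho\ge0$, with equality only if $\Pi B=\epsilon\hat Y$. In that case, every $P_i$ commutes with $B$, and

$$\epsilon^2=\sum_i(\operatorname{tr}P_iB)^2/m_i$$

is one of finitely many numbers determined by the spectrum of $B$. Exclude these values of $\epsilon$. Then $\|\Pi B\|^2-\epsilon\rho\ge c>0$ wherever $f_\epsilon>0$.

We claim that there are $n$ and $M$ such that

$$\mathrm E[f_\epsilon(z_n)\mid z_0]>f_\epsilon(z_0)\quad\text{whenever}\quad f_\epsilon(z_0)>M. \tag{14}$$

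If not, for each $n$ there is an initial state with $f_\epsilon>n^2$ from which the expected $n$-step increment is nonpositive. By (12) and Markov's inequality, with probability $1-O(1/n)$ we have $f_\epsilon\ge n^2/2$, and hence $\|Y\|\ge cn^2$, during all $n$ steps.

By Lemma 3, any limit point of the averaged laws is invariant. Under it, the gaps between the given clusters are infinite, and so is at least one gap inside a cluster. It is thus carried by states with more than $q$ clusters, and by the induction hypothesis it is carried by $\{\beta=0\}$. The average of $\mathrm E\beta$ over the $n$ steps therefore tends to zero.

Now sum the one-step drifts, using (13) when $f_\epsilon\ge n^2/2$ and the lower bound $-C$ otherwise. The expected $n$-step increment is at least $n(c-o(1))$. This contradiction proves (14).

By (14), the conditional expected $n$-step increment of $\max(f_\epsilon,M)$ is nonnegative everywhere and positive on $\{f_\epsilon>M\}$. Its mean under $\nu$ is zero, so $\nu(f_\epsilon>M)=0$.

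*Step 2: $\operatorname{tr}(P_iB)=0$ for all $i$, $\nu$-a.s.*

By Step 1 and invariance, $\nu$-almost every $z$ has the following property: for each nonexcluded rational $\epsilon$, the function $x\mapsto f_\epsilon(T(z,x))$ is essentially bounded above. Fix such a $z$.

The numbers $\operatorname{tr}(P_iB)$ sum to zero over each cluster. If they do not all vanish, one of them is positive, and its index $i$ is not alone in its cluster. Choose a unit vector $w$ in the range of $P_i$ with $w^HBw>0$. The input $x=tw$ causes no rotation and raises only $d_i$, by $t^2/m_i$. So, for large $t$ and almost all $x$ in a sufficiently small ball around $tw$,

$$Y'=(t^2/m_i)\,\Gamma Z+O(1).$$

Here $Z=P_i$ for Proteus-1, and $Z=ww^H$ for Proteus-1S. (If $i=r+1$, sorting turns $w$ into a stored eigenvector, and the noise level stays bounded.) In both cases $\langle\Gamma Z,B\rangle=\langle Z,B\rangle>0$. For small $\epsilon$, therefore, $f_\epsilon(T(z,x))\ge ct^2$ on these balls when $t$ is large. The balls have positive probability by A1, a contradiction.

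*Step 3.* Step 2 says that $\bar y_i$ is constant on each cluster. Before sorting, the vector $(d_{ij})_{i\sim j}$ thus receives the zero-mean increment $(y_i-y_j)_{i\sim j}$. This increment is not a.s. zero, because $q\le r$ and so some cluster has two elements. The function $(1+\sum_{i\sim j}d_{ij}^2)^{1/2}$ is Lipschitz, strictly convex, and unaffected by sorting. By Jensen's inequality, its increment has positive mean under $\nu$. This contradicts invariance. □

*Lemma 5:* For Proteus-1 and -1S, the sequence $\beta_{k-1}$ is a.s. negligible.

*Proof:* Let $\delta>0$. There is an $n$ such that

$$\frac1n\sum_{j=0}^{n-1}\mathrm E_k\beta_{k+j}\le\delta\qquad\text{for all }k\ge n, \tag{15}$$

whatever the state at time $k$. Otherwise, Lemma 3 applied to a sequence of violations would give an invariant measure with $\int\beta\,d\nu\ge\delta$, contrary to Lemma 4.

For fixed $j$, the sequence

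$$\beta_{k+j}-\mathrm E_k\beta_{k+j}=\sum_{l=1}^j(\mathrm E_{k+l}-\mathrm E_{k+l-1})\beta_{k+j}$$

is a finite sum of shifted, bounded martingale difference sequences in $k$. Since $\gamma_k\to0$ and $\gamma_{k+1}/\gamma_k\to1$, shifting a bounded sequence by a fixed number of steps changes its weighted sums over unit intervals of $\tau$ by $o(1)$. By i), $\beta_{k-1}$ therefore differs from the left side of (15) by a negligible sequence. Its weighted sums over such intervals are at most $\delta+o(1)$. Now let $\delta\to0$ along a sequence. □

### C. Equilibrium Sets of the ODE

The next three lemmas show that the iterates approach the equilibria and avoid the unstable ones.

*Lemma 6:* For Proteus-1 and -1S, $\operatorname{dist}(R_k,R(\mathcal E))\to0$ a.s.

*Proof:* The sequence $\beta_{k-1}(1+\|x_k\|^4)$ is a constant multiple of $\beta_{k-1}$ plus a martingale difference. By Lemmas 1 and 5, $\|\Xi_k\|$ is therefore negligible. Since $R_k$ is bounded, (8) and (10) give

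$$V_1(R_k)-V_1(R_{k-1})=\gamma_k\big(-\|\Pi_{k-1}R^o-R_{k-1}\|^2+\tilde\epsilon_k\big),$$

where $\tilde\epsilon_k$ is negligible by i) and ii). Equation (8) also gives the increment bound of Lemma 2. The function $\|\Pi R^o-R\|^2$ is continuous in $\phi$, including at ties, and vanishes only on $\mathcal E$. Finally, $V_1$ is constant on each $\mathcal E_\mu$. Lemma 2 thus applies with $\mathcal K=R(\mathcal E)$. □

*Lemma 7:* For each of the three algorithms, the following holds a.s. on the event that $\lambda_k$ eventually stays in a compact set of regular vectors: $\operatorname{dist}(\phi_k,\mathcal E_\mu)\to0$ for some regular $\mu$.

*Proof:* The increments of $\phi_k$ tend to zero, so $\lambda_k$ eventually stays in one component of the regular region. By (6) and (11), Lemma 2 applies to $P_k$ with $L=-W$ and $\mathcal K=\{G=0\}$. Hence $G_k\to0$. The vector $\bar y_k$ then approaches a finite set with vanishing increments, so it has a limit $\mu$. By (6), i) and iii), $\lambda_k\to\mu$. □

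Call a regular $\mu$ *repelling* if there are indices $i\le r$ and $j\ne i$, and a simple eigenvalue $a$ of $R^o$ with unit eigenvector $e$, such that

$$P_je=e\ \text{ on }\mathcal E_\mu,\qquad \kappa:=c_{ij}(\mu)(a-\mu_i)>0. \tag{16}$$

The set $\mathcal E_\mu$ may be a continuum, and A3 allows $\sum\gamma_k^2=\infty$. We therefore give a full proof that such sets are avoided.

*Lemma 8:* If $\mu$ is repelling, then $\Pr[\operatorname{dist}(\phi_k,\mathcal E_\mu)\to0]=0$.

*Proof:* We work in a small neighborhood $\mathcal O$ of $\mathcal E_\mu$. For $l\le r$, let $J_l$ be the eigenprojector of $R^o$ for the eigenvalue $\mu_l$. Since $\|(R^o-\bar y_lI)u_l\|^2\le G$ and $\bar y_l$ is close to $\mu_l$,

$$\|(I-J_l)P_l\|\le C\sqrt G. \tag{17}$$

It follows that $\|P_le\|\le C\sqrt G$ for all $l\ne j$. For $l\le r$, this is because $J_le=0$. For $l=r+1$, it is because $\|(I-P_j)e\|=\|(I-J_j)u_j\|$. Consequently,

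$$\sum_{l\ne i}c_{il}e^HP_lR^ou_i=c_{ij}e^H(I-P_i)R^ou_i+O(G)=c_{ij}(a-\bar y_i)e^Hu_i+O(G). \tag{18}$$

Also, (6) and (11) give

$$\mathrm E[W'-W]\ge c\gamma G-C\gamma^2. \tag{19}$$

*Case 1: $\sum\gamma_k^2=\infty$.* Let $F=|e^Hu_i|^2$. On $\mathcal E_\mu$, the coefficient of $\gamma$ in the expansion (5) of $e^Hu_i'$ is $c_{ij}(e^Hx)(x^Hu_i)$. Its second moment is positive, and by compactness the second moment of this coefficient stays above a positive constant near $\mathcal E_\mu$. Using (5), (16) and (18), we get

$$\mathrm E[F'-F]\ge-C\gamma G^{3/2}+\gamma^2\big(c-C\sqrt G-C\gamma\big).$$

Choose $M$ large and then shrink $\mathcal O$. Together with (19), this shows that $W+MF$ has expected increment at least $\gamma^2$ in $\mathcal O$, for all small $\gamma$. The function is bounded and $\sum\gamma_k^2=\infty$. By optional stopping, the exit time from $\mathcal O$ after any large $n$ is a.s. finite.

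*Case 2: $\sum\gamma_k^2<\infty$.* We first show that convergence to the set $\mathcal E_\mu$ implies convergence to a point. Apply (19) from any time $n$ until the exit from $\mathcal O$. This gives $\sum\gamma_kG_{k-1}<\infty$ a.s. on the event that $\phi_k$ eventually stays in $\mathcal O$. For $l\le r$ and $m\ne l$, (17) yields

$$J_lP_mR^oP_l=J_l[P_m,R^o](I-J_l)P_l=O(G).$$

The drift of $J_lP_{l,k}J_l$ in (6) is thus summable on this event. The remainders are summable too, and the martingale part converges. So $J_lP_{l,k}J_l$ converges, and by (17), $\phi_k$ converges to a point if it approaches $\mathcal E_\mu$.

By compactness, it now suffices to find, for each $\phi^*\in\mathcal E_\mu$, a neighborhood $\mathcal N$ such that convergence to an equilibrium in $\mathcal N$ has probability zero.

The function $v=\operatorname{Re}(e^HP_iu_i^*)$ vanishes at $\phi^*$ and has nonzero differential there. By (18) and the bound $\|P_ie\|\le C\sqrt G$, we have $\dot v=\kappa v+O(\|\phi-\phi^*\|^2)$. So the linearization of $h$ at $\phi^*$ has the eigenvalue $\kappa>0$.

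By the center-stable manifold theorem [9], there is a locally invariant $C^3$ manifold through $\phi^*$, tangent to the generalized eigenspaces whose eigenvalues have nonpositive real part. Write it as $\{p=0\}$, where $p$ is a $C^3$ submersion into $\mathbb R^d$ with $d\ge1$. Invariance gives $\dot p=A(\phi)p$, with $A$ continuous and the spectrum of $A(\phi^*)$ in the open right half-plane. After a linear change of $p$, we have $A+A^T>0$ on the closure of a small neighborhood $\mathcal N$. In particular, $p=0$ at every equilibrium in $\mathcal N$. Extend $p$ to the ambient space with bounded first and second derivatives.

Let $p_k=p(\phi_k)$ and $b_k=p_k/\|p_k\|$, with $b_k$ a fixed unit vector if $p_k=0$. When $\phi_{k-1}\in\mathcal N$, Taylor's formula and (6) give

$$\|p_k\|\ge b_{k-1}^Tp_k\ge\|p_{k-1}\|+\gamma_k\eta_k-C\gamma_k^2(1+\|x_k\|^8), \tag{20}$$

where

$$\eta_k=b_{k-1}^TDp(\phi_{k-1})\,[H(\phi_{k-1},X_k)-h(\phi_{k-1})].$$

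When $\phi_{k-1}\notin\mathcal N$, put $\eta_k=\|x_k\|^2-\operatorname{tr}R^o$.

No coefficient in (2) vanishes, so the linear part of $X\mapsto H(\phi,X)$ maps the Hermitian matrices onto the tangent space at $\phi$. Thus $\eta_k$ is a centered, nonzero Hermitian form in $x_k$, taken from a compact family. By A1, $\mathrm E_{k-1}\eta_k^2\ge c$ and $\mathrm E_{k-1}\eta_k^4\le C$.

Set $M_n=\sum_{k>n}\gamma_k\eta_k$ and $s_n^2=\sum_{k>n}\gamma_k^2$. Then $\mathrm E_nM_n^2\ge cs_n^2$, and Burkholder's inequality gives $\mathrm E_nM_n^4\le Cs_n^4$. By Hölder's inequality, $\mathrm E_nM_n^+=\frac12\mathrm E_n|M_n|\ge cs_n$.

Let $\Omega$ be the event that $\phi_k\in\mathcal N$ for all $k\ge n_0$ and $p_k\to0$. On $\Omega$, summing (20) gives $M_n\le C\sum_{k>n}\gamma_k^2(1+\|x_k\|^8)$ for $n\ge n_0$. Hence

$$cs_n\le\mathrm E_nM_n^+\le Cs_n^2+Cs_n\,{\Pr}_n(\Omega^c)^{1/2}.$$

So $\Pr_n(\Omega^c)$ is bounded below by a positive constant for large $n$. By Lévy's zero–one law, $\Pr(\Omega)=0$. A union over $n_0$ completes the proof. □

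### D. Global Convergence

*Theorem 9:* Under A1–A3, Proteus-2 satisfies $\phi_k\to\phi^o$ with probability one from every admissible initial state.

*Proof:* Since $\lambda_N^o\le\bar y_i\le\lambda_1^o$, equation (1) and facts i) and iii) show that all limit points of $\lambda_{i,k}$ lie in $[\lambda_N^o,\lambda_1^o]$. By Lemma 7, $\phi_k$ approaches one of the finitely many sets $\mathcal E_\mu$.

Suppose $\mathcal E_\mu\ne\{\phi^o\}$, and let $i\le r$ be the first index with $\mu_i\ne\lambda_i^o$. The larger eigenvalues are simple and are taken by the indices below $i$, so $\mu_i<\lambda_i^o$. Throughout $\mathcal E_\mu$, the vector $u_i^o$ lies in the range of one $P_j$ with $j>i$. Since $c_{ij}>0$, condition (16) holds with $a=\lambda_i^o$. Lemma 8 excludes this $\mu$. □

The proof does not use the condition $\gamma_{k+1}/\gamma_k\to1$. It also identifies the limit within the desired set of [6]: of the $r!$ orderings of the signal eigenpairs, only the decreasing one occurs.

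For Proteus-1S, we need a condition on the spectrum. For an $r$-element set $\mathcal J\subset\{1,\dots,N\}$, let $\bar\lambda_{\mathcal J}$ be the mean of the $\lambda_l^o$ with $l\notin\mathcal J$.

**(S)** Whenever $\min_{l\in\mathcal J}\lambda_l^o\ge\bar\lambda_{\mathcal J}$, the $r+1$ numbers $\lambda_l^o$ $(l\in\mathcal J)$ and $\bar\lambda_{\mathcal J}$ are distinct.

*Theorem 10:* Under A1–A3 and (S), Proteus-1S satisfies $\phi_k\to\phi^o$ with probability one from every admissible initial state, and only finitely many reorderings occur. Condition (S) holds for all spectra outside a finite union of hyperplanes. It also holds whenever

$$\lambda_{r+1}^o-\sigma^2<\frac{\lambda_r^o-\lambda_{r+1}^o}{N-r}, \tag{21}$$

and in particular for white noise.

*Proof:* Under (S), every matrix in the compact set $R(\mathcal E)$ has $r+1$ distinct eigenvalues. Lemma 6 and the continuity of eigenvalues give $\liminf g_k>0$. Lemma 7 therefore applies. Since $c_{ij}>0$ for $i<j$, the second paragraph of the proof of Theorem 9 identifies the limit as $\phi^o$. By ii), inequality (7) holds only finitely often.

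A violation of (S) requires an equality $\lambda_l^o=\lambda_m^o$ with $l\ne m$, or $\lambda_l^o=\bar\lambda_{\mathcal J}$ with $l\in\mathcal J$. These define finitely many hyperplanes. Finally, if (21) holds and $\mathcal J\ne\{1,\dots,r\}$, then

$$\min_{l\in\mathcal J}\lambda_l^o\le\lambda_{r+1}^o<\sigma^2+\frac{\lambda_r^o-\lambda_{r+1}^o}{N-r}\le\bar\lambda_{\mathcal J}.$$

Only $\mathcal J=\{1,\dots,r\}$ remains to be checked, and A2 takes care of it. □

In contrast with the extension to colored noise suggested in [6, footnote 1], the noise eigenvalues need not be more tightly clustered than the others. For the exceptional spectra that violate (S), Lemma 6 still gives $\operatorname{dist}(R_k,R(\mathcal E))\to0$, but we have not excluded the equilibria with ties.

The next theorem shows that the sorting step cannot be dropped. Call an equilibrium *consecutive* if the eigenvalues of $R^o$ on the range of $P_{r+1}$ are $\lambda_{s+1}^o,\dots,\lambda_{s+N-r}^o$ for some $0\le s\le r$. It retains the $s$ largest and the $r-s$ smallest eigenvalues. The same configurations occur in extreme components analysis [14].

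*Theorem 11:* Assume A1–A3, and run Proteus-1 from any admissible initial state.

a) If $\mu$ is the eigenvalue vector of a consecutive equilibrium and has distinct entries, then $\operatorname{dist}(\phi_k,\mathcal E_\mu)\to0$ with positive probability. In particular, with positive probability one of the $r$ signal eigenvalue estimates converges to $\lambda_N^o$.

b) Suppose that all eigenvalues of $R^o$ are simple and that $\lambda_l^o\ne\bar\lambda_{\mathcal J}$ for all $\mathcal J$ and $l\in\mathcal J$. Then $\phi_k$ converges with probability one, and its possible limits are exactly the $(r+1)!$ consecutive equilibria.

*Proof:* a) Let $\mathcal O=\{\phi:\|\lambda-\mu\|<\delta\}$. Take $\delta$ so small that, on the closure of $\mathcal O$, the entries of $\lambda$ are strictly ordered like those of $\mu$ and the only equilibria are those of $\mathcal E_\mu$. Let $v$ be $V_1$ minus its value on $\mathcal E_\mu$.

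By the Hoffman–Wielandt inequality, $\|R-R^o\|^2$ is at least the squared distance between the ordered spectra. In the spectrum of $R$, the value $\lambda_{r+1}$ occupies positions $s+1,\dots,s+N-r$. Hence

$$v\ge\tfrac12\|\lambda-\mu\|^2\quad\text{on }\mathcal O. \tag{22}$$

Put $\eta=\delta^2/16$, $\mathcal B=\{\phi\in\mathcal O:v<\eta\}$ and $t=(v-\eta)^+$. By (10) and compactness, $\dot v\le-c$ on $\mathcal O\setminus\mathcal B$. For an integer $q\ge\max(\alpha,3)$ and $\phi\in\mathcal O$, Taylor's formula and (6) give

$$\mathrm E[(t')^q-t^q]\le-c\gamma t^{q-1}+C\gamma^2t^{q-2}+C\gamma^q\le C\gamma^q .$$

The last step holds because the first term dominates the second unless $t=O(\gamma)$.

Start in $\mathcal B$ at time $n$, and stop when $v>2\eta$ or $\phi\notin\mathcal O$. By optional stopping, the first alternative has probability at most $C\sum_{k>n}\gamma_k^q$. By (22), the second requires a jump of at least $\delta/2$ in $\lambda$, and Markov's inequality gives the same bound. For large $n$, the process therefore stays in $\mathcal O$ forever with probability at least $1/2$. By Lemma 7, it then approaches $\mathcal E_\mu$.

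It remains to reach $\mathcal B$ at arbitrarily late times with positive probability. The update (1), (3) is continuous in $(\phi,x)$ at every state without ties. By A1, it suffices to exhibit one input sequence that avoids ties and ends in $\mathcal B$.

An input $\xi u_i+\zeta w$, with $\xi,\zeta$ real and $w$ a unit vector in the range of $P_j$ $(j>i)$, rotates only the plane of $u_i$ and $w$. The angle is $\gamma c_{ij}\xi\zeta$. Any nonzero angle can be prescribed, and for that angle all but finitely many $\xi$ avoid ties. By Givens elimination, finitely many such rotations carry $P$ to the projectors of a point of $\mathcal E_\mu$.

Next, a long run of zero inputs makes all the $\lambda_i$ as small as desired. Finally, apply $r+1$ inputs, the $i$th in the range of $P_i$. These leave $P$ fixed, and their amplitudes can be chosen so that the final eigenvalue vector is $\mu$. A small change of the amplitudes avoids intermediate ties.

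For the last assertion of a), take $s=r-1$. The entries of $\mu$ are then distinct, because $\lambda_r^o\ge\mu_{r+1}>\lambda_N^o$.

b) No equilibrium has a tie, and each $\mathcal E_\mu$ is a single point. As in Theorem 10, Lemmas 6 and 7 give convergence. If an equilibrium is not consecutive, some $\mu_i$ with $i\le r$ lies strictly between two eigenvalues carried by $P_{r+1}$. One of these two satisfies (16) with $j=r+1$, so Lemma 8 excludes the equilibrium. There are $(r+1)\cdot r!$ consecutive equilibria, and by a) each is the limit with positive probability. □

The same construction bears on the ODE. For $s=r-1$, the nonempty open set $\mathcal B$ is forward invariant by (10) and (22), and it is at a positive distance from the desired set. It meets the dense set $\mathcal D_{A_1}$ that [6, Th. 5] gives as the domain of attraction. That part of the statement therefore needs correction, even for white noise. The reason is visible in (2): once a stored eigenvalue falls below the noise estimate, the sign of its coupling to the noise subspace is reversed, and its vector seeks a minor component.

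We end with the accuracy of the sorted tracker. For a Hermitian matrix $A$ near $R^o$, let $\Phi(A)$ be the state formed from its $r$ leading eigenpairs and the mean of its other eigenvalues. By A2, $\Phi$ is smooth. Let $\hat R_k=k^{-1}\sum_{j\le k}x_jx_j^H$.

*Theorem 12:* Assume A1, A2, $\lambda_{r+1}^o=\dots=\lambda_N^o$ and $\gamma_k=1/(k+1)$. From every admissible initial state and for every $\epsilon>0$, Proteus-1S satisfies, with probability one,

$$\|\phi_k-\phi^o\|=O(k^{-1/2+\epsilon}),\qquad\|\phi_k-\Phi(\hat R_k)\|=O(k^{-1+\epsilon}).$$

*Proof:* Take $\epsilon<1/2$; constants may now depend on the sample path. Let $\Delta_k=R_k-R^o$, and let $\Pi^o$ be the projection at $\phi^o$. By Theorem 10, $\Delta_k\to0$ and eventually $\phi_k=\Phi(R_k)$. Hence $\phi_k-\phi^o$ and $\Pi_k-\Pi^o$ are $O(\|\Delta_k\|)$. Since $\Pi_kI=I$ and $R^o-\sigma^2I$ is supported on the signal subspace,

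$$\|R^o-\Pi_kR^o\|\le\|P_{r+1,k}(R^o-\sigma^2I)P_{r+1,k}\|=O(\|\Delta_k\|^2).$$

The gaps $g_k$ are bounded below and $\|x_k\|^4=O(k^\epsilon)$, so $\|\Xi_k\|=O(k^{-1+\epsilon})$. Multiplying (8) by $k+1$ and summing, we obtain

$$(k+1)\Delta_k=\sum_{j\le k}\Pi_{j-1}(X_j-R^o)+O\Big(k^\epsilon+\sum_{j<k}\|\Delta_j\|^2\Big). \tag{23}$$

By martingale convergence and Kronecker's lemma, the first sum is $O(k^{1/2+\epsilon})$. Since $\Delta_j\to0$,

$$k\|\Delta_k\|\le Ck^{1/2+\epsilon}+\tfrac14\sum_{1\le j<k}\|\Delta_j\|.$$

Induction gives $\|\Delta_k\|\le2Ck^{-1/2+\epsilon}$, which proves the first bound.

The martingale differences $(\Pi_{j-1}-\Pi^o)(X_j-R^o)$ now have conditional variance $O(j^{-1+2\epsilon})$, so their partial sums are $o(k^{2\epsilon})$. Thus (23) becomes

$$\Delta_k=\Pi^o(\hat R_k-R^o)+O(k^{-1+2\epsilon}).$$

Small perturbations of $R^o$ in the kernel of $\Pi^o$ leave $\Phi$ unchanged, so $D\Phi(R^o)\Pi^o=D\Phi(R^o)$. Also, $\hat R_k-R^o=O(k^{-1/2+\epsilon})$. Taylor's formula gives $\Phi(R_k)-\Phi(\hat R_k)=O(k^{-1+2\epsilon})$, and $\epsilon$ is arbitrary. □

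Under these hypotheses, $\sqrt k(\phi_k-\phi^o)$ has the same limiting law as the corresponding error of the exact EVD. For the sorted algorithm with this gain, this gives a precise form to the accuracy observed in the simulations of [7].

## References

[1] Z. Allen-Zhu and Y. Li, "First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate," in *Proc. IEEE FOCS*, 2017; arXiv:1607.07837.

[2] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Berlin: Springer, 1999, pp. 1–68.

[3] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, pp. 395–427, 1996.

[4] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," *Linear Algebra Appl.*, vol. 146, pp. 79–91, 1991.

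[5] H. Cardot and D. Degras, "Online principal component analysis in high dimension: Which algorithm to choose?," *Int. Statist. Rev.*, vol. 86, pp. 29–50, 2018; arXiv:1511.03688.

[6] B. Champagne, "On the asymptotic convergence and numerical stability of the Proteus EVD trackers," *IEEE Trans. Signal Processing*, vol. 48, 2000.

[7] B. Champagne and Q. G. Liu, "Plane rotation-based EVD updating schemes for efficient subspace tracking," *IEEE Trans. Signal Processing*, vol. 46, pp. 1886–1900, 1998.

[8] R. D. DeGroat, E. M. Dowling, H. Ye, and D. A. Linebarger, "Spherical subspace tracking for efficient, high performance adaptive signal processing applications," *Signal Process.*, vol. 50, pp. 101–121, 1996.

[9] A. Kelley, "The stable, center-stable, center, center-unstable, unstable manifolds," *J. Differential Equations*, vol. 3, pp. 546–570, 1967.

[10] O. Koch and C. Lubich, "Dynamical low-rank approximation," *SIAM J. Matrix Anal. Appl.*, vol. 29, pp. 434–454, 2007.

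[11] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[12] T. Pham, A. Rinaldo, and P. Sarkar, "Streaming PCA: Averaging from a geometric perspective," arXiv:2609.23332, 2026.

[13] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978, 2023.

[14] M. Welling, F. Agakov, and C. K. I. Williams, "Extreme components analysis," in *Advances in Neural Information Processing Systems 16*, 2003.
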